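\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tZ}{\widetilde{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newmdtheoremenv[leftmargin=2cm,rightmargin=2cm]{takeaway}{Takeaway}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
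\newtheorem{remark}{Remark}

\begin{document}

\title{Learning geometrically non-trivial operators \\ from a single sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Double fibration transforms, such as generalized Radon and ray transforms, integrate a function over a family of submanifolds.
When this family is unknown, the best available bound on the number of input--output pairs needed to learn the transform to accuracy $\epsilon$ is $O(\epsilon^{-1/r}\log(1/\epsilon))$ for every $r$, with the error tested against Gabor atoms.
We prove that one pair is enough.
Almost every draw of a Mat\'ern random field identifies all double fibration transforms simultaneously, with or without the Bolker condition.
Under that condition, for fibers of positive dimension and with a mild hypothesis at the boundary, $O(\epsilon^{-1/r})$ \emph{point values} of the response to one bandlimited random input give accuracy $\epsilon$ in the $L^2$ operator norm.
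Both results follow from a uniform stability inequality that tolerates noise.
For a $C^k$ incidence relation of dimension $d$, it recovers the fibers and their measures from $M$ values at the rate $M^{\gamma-k/d}$, with $\gamma$ independent of $k$.
No method using $M$ linear measurements can beat $M^{-k/d}$, however many inputs it uses.
\end{abstract}

\medskip

\noindent A training sample in scientific machine learning is usually an experiment or a large simulation, so it matters how many samples an operator requires.
For solution operators of elliptic equations, very few are needed~\cite{boulle2023,chen2026}.
The kernels of these operators are singular only on the diagonal, and the learning methods are built around that knowledge.
In tomography and wave-based imaging, the kernel is singular on a submanifold that depends on the medium, and locating this submanifold is part of the problem.

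Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk~\cite{rtdhb2025} proposed double fibration transforms as a model for this situation.
Their main theorem states that the number of samples need only grow more slowly than every power of $1/\epsilon$, and they indicate that analytic geometry would make it polylogarithmic.
We show that the number of samples need not grow at all.
One random input suffices, the error can be measured in a stronger norm, and the output has to be read at only a few points~(\cref{thm:main}).
If the input is not bandlimited and the whole output is read, recovery is exact~(\cref{thm:exact}).

The reason is that a single input contains many experiments.
Nearby fibers have nearly the same shape, so they share a short description.
But they pass through different points, and each therefore meets fine-scale randomness that the others miss.
We turn this observation into a stability inequality~(\cref{thm:stability}), and prove that its dependence on the smoothness of the geometry is optimal up to a fixed loss of derivatives~(\cref{prop:lower}).

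\section{Operator Learning from Few Samples}

The task is to estimate a linear map $R$ from pairs $\{u_j,Ru_j\}_{j=1}^J$.
Boull\'e, Halikias and Townsend~\cite{boulle2023} learn elliptic Green's functions from polylogarithmically many structured inputs.
Chen and Sanz-Alonso~\cite{chen2026} treat elliptic pseudodifferential operators with Gaussian inputs, and obtain superalgebraic convergence in $J$ for noiseless data.
For unknown geometry, the benchmark is \cite[Theorem~1]{rtdhb2025}.
It states that, for a double fibration transform satisfying the Bolker condition and any $r>1$, compressive sensing achieves
\begin{equation}\label{eq:benchmark}
    \sup_{\hat y,\hat\eta}\big|\langle h_{\hat y,\hat\eta},(\widehat R-R)v\rangle\big|<\epsilon\|v\|_{L^2}
    \qquad\text{with}\qquad
    J\approx(C_r/\epsilon)^{1/r}\log(1/\epsilon).
\end{equation}
Here $h_{\hat y,\hat\eta}$ ranges over the translates and modulations of a fixed window.
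The inputs are random, with bandwidth a fixed power of $1/\epsilon$, and each output is observed in full.

Recovery from one random input has precedents for other classes.
Matrix probing~\cite{chiu2012} recovers a matrix in the span of finitely many known matrices of high numerical rank.
Alberti, Sanna and Santacesaria~\cite{alberti2026} recently proved that one Gaussian input identifies every member of a finite-dimensional nonlinear class, provided that differences of distinct members have infinite rank.
Their stability constants are not quantified.
Our proof rests on a quantitative version of this rank principle.
Their dimension count is not available here, since double fibration transforms form an infinite-dimensional class, and for this class a smooth Gaussian input does \emph{not} suffice~(\cref{prop:lower}).

In other infinite-dimensional problems, Helin, Lassas and Oksanen~\cite{helin2014} determine a scattering relation from one white noise source observed for infinite time, and Anderes and Chatterjee~\cite{anderes2009} estimate a planar deformation from one deformed Gaussian field.
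Amsel et al.~\cite{amsel2025} bound the number of matrix--vector products needed for a general matrix family in terms of its covering numbers.
We also use covering numbers, but they govern the number of output values instead of the number of inputs.

\section{Classes of Double Fibration Transforms}

Let $\cY,\cX$ be closed connected Riemannian manifolds of dimensions $N,n\geq1$.
Each of the domains $Y\subset\cY$ and $X\subset\cX$ is either the whole manifold or the closure of a Lipschitz domain.
Bounded Euclidean domains are included by placing them in a flat torus.
We use the maximum of the two distances on $\cY\times\cX$, and write $B(z,t)$ for open balls.

Consider a smooth submanifold of codimension $n''\in\{1,\dots,n\}$ that is closed in a neighborhood of $Y\times X$, carries a smooth positive measure, and projects submersively to both factors.
Let $Z$ and $\mu$ be the restrictions of the submanifold and the measure to $Y\times X$.
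Then $d\mu=d\mu_y(x)\,dy$, where $\mu_y$ is a smooth measure on the fiber $G_y=\{x:(y,x)\in Z\}$ of dimension $n'=n-n''$.
The \emph{double fibration transform}~\cite{guillemin1977,mazzucchelli2023} is
\begin{equation*}
    Rv(y)=\int_{G_y}v\,d\mu_y,\qquad y\in Y.
\end{equation*}
Functions on $\cX$ are restricted to $X$ before $R$ is applied.
The \emph{Bolker condition} asks that the projection from the conormal bundle $N^*Z\setminus0$ to $T^*\cY$ be an injective immersion.

Uniform statements require bounds on the geometry.
Fix an integer $d$ with $N\leq d\leq N+n-1$, which serves as an upper bound for $\dim Z=N+n'$.
The largest choice imposes no restriction.
Also fix $A_0\geq1$ so large that normal coordinates on balls of radius $1/A_0$ are $2$-bi-Lipschitz.

\begin{definition}[Regularity Classes]\label{defn:class}
    Let $k\geq2$ be an integer and $A\geq A_0$.
    The class $\cR_k(A)$ consists of the transforms given by a compact set $Z\subset Y\times X$ and measures $\mu_y$ on its fibers, such that the following holds for some $n'\leq d-N$.
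    Each $z_0\in Z$ is the center of normal coordinates $y\in\mathbb{R}^N$ and $x=(x',x'')\in\mathbb{R}^{n'}\times\mathbb{R}^{n''}$ in which, inside $B(z_0,1/A)$,
    \begin{equation}\label{eq:chart}
        Z=\{x''=b(y,x')\}\cap(Y\times X),\qquad d\mu_y=a(y,x')\,dx'.
    \end{equation}
    The functions $a,b$ are defined for $|y|,|x'|<1/A$ and satisfy
    \begin{equation*}
        \|b\|_{C^k}\leq A,\qquad\|a\|_{C^{k-1}}\leq A,\qquad a\geq1/A,\qquad(\partial_yb)(\partial_yb)^\top\succeq A^{-2}I.
    \end{equation*}
    The subclass $\cR_k^\circ(A)$ consists of those transforms that also satisfy
    \begin{equation}\label{eq:thick}
        \mu(B(z,t))\geq t^{\dim Z}/A\qquad\text{for all }z\in Z,\ 0<t\leq1/A.
    \end{equation}
    A transform satisfying \eqref{eq:thick} for some $A$ is called \emph{thick}.
\end{definition}

Both classes increase with $A$.
The graph representation expresses that $Z\to Y$ is a submersion, and the condition on $\partial_yb$ expresses that $Z\to X$ is one.
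By compactness, every smooth transform with $\dim Z\leq d$ lies in $\cR_k(A)$ for every $k$, with $A$ depending on $k$.
Members of one class may differ in the location, topology and dimension of $Z$.
Thickness only prevents the boundary of $Y\times X$ from cutting cusps or degenerate pieces out of $Z$.

\begin{example}[Closed Manifolds]
    If $Y$ and $X$ have no boundary, every double fibration transform is thick.
    This covers weighted pullbacks by diffeomorphisms, the Funk transform on the sphere, and means over geodesic spheres of a fixed small radius.
\end{example}

\begin{example}[Radon and Ray Transforms]
    Let $X$ be the closed unit disc, $Y=S^1\times[-1,1]$, and $Z=\{(\theta,t;x):x\cdot\theta=t\}$.
    Then $Z\cong S^1\times X$ is a compact manifold with smooth boundary, so the Radon transform is thick for any smooth positive weight.
    The same argument applies to the ray transform on a ball in parallel-beam coordinates.
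\end{example}

We compare two geometries fiber by fiber.
For a function on $\cX$, put $\|\phi\|_{\BL}=\|\phi\|_\infty+\Lip(\phi)$, and let $\|\cdot\|_*$ be the dual norm on signed measures.
Define
\begin{equation*}
    D(R,\tR)=\int_Y\|\mu_y-\tilde\mu_y\|_*\,dy.
\end{equation*}
This is an averaged Wasserstein-type distance, which registers both displacements of the fibers and changes in their weights.

\section{Single-Sample Learning}

\subsection{Random Inputs}

Let $\{e_j\}$ be a real orthonormal eigenbasis of $-\Delta$ on $\cX$ with eigenvalues $\lambda_j$, and let $\Pi_B$ be the projection onto the modes with $\lambda_j\leq B^2$.
Fix $\alpha>n/2+1$.
Our training input is the Mat\'ern field with bandwidth $B\leq\infty$,
\begin{equation*}
    u_B=\sum_{\lambda_j\leq B^2}(1+\lambda_j)^{-\alpha/2}\xi_je_j,\qquad\xi_j\text{ i.i.d.\ standard normal}.
\end{equation*}
It is standard that $u_\infty\in C^m(\cX)$ almost surely for every integer $m<\alpha-n/2$, and in particular for $m=1$.
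Mat\'ern inputs are also the ones used in the experiments of~\cite{rtdhb2025}.
The dataset consists of one draw $u=u_B$, points $y_1,\dots,y_M$ drawn uniformly from $Y$, independently of each other and of $u$, and the numbers
\begin{equation}\label{eq:data}
    Ru(y_1),\ \dots,\ Ru(y_M).
\end{equation}

\subsection{Recovery Guarantees}

Our main result replaces the sample count in \eqref{eq:benchmark} by $J=1$.

\begin{theorem}\label{thm:main}
    Let $R$ be a smooth double fibration transform with $n''<n$ that satisfies the Bolker condition, and let $0<\epsilon<1$.
    There is an estimate $\widehat R$, determined by one input of bandwidth $B=M^4$ and the $M$ values \eqref{eq:data}, such that
    \begin{equation*}
        \|\widehat R-R\|_{L^2(X)\to L^2(Y)}<\epsilon
    \end{equation*}
    with probability at least $1-\exp(-c\log^2M)$.
    One may take
    \begin{enumerate}[label=(\roman*)]
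        \item $M$ polynomial in $1/\epsilon$, with no further hypothesis;\label{item:poly}
        \item $M=\lceil(C_r/\epsilon)^{1/r}\rceil$ for any $r>0$, if $R$ is thick.\label{item:super}
    \end{enumerate}
    Without the Bolker condition and the restriction $n''<n$, the same statements hold in the norm of $H^s(\cX)\to L^2(Y)$, for any fixed $s>0$.
    The constants may depend on $R,r,s,\alpha$, but not on $\epsilon$.
\end{theorem}

Gabor atoms have bounded $L^2$ norm, so the operator norm controls the error in \eqref{eq:benchmark}.
In case~\ref{item:super}, the number of \emph{scalars} read from the output grows no faster than the number of \emph{functions} required in \eqref{eq:benchmark}.
The bandwidth also falls from a fixed power of $1/\epsilon$ to an arbitrarily small one.
The Bolker condition and the restriction $n''<n$ serve only to make $R$ smoothing, a property on which the argument in~\cite{rtdhb2025} also relies.
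Exact recovery needs neither of them, nor does it need thickness.

\begin{theorem}\label{thm:exact}
    Almost every realization of $u=u_\infty$ has the following property.
    If $R,\tR$ are any two smooth double fibration transforms and $Ru=\tR u$ almost everywhere on $Y$, then $R=\tR$ on $L^2(X)$.
\end{theorem}

The exceptional null set does not depend on the operators, so they may be chosen after $u$ has been drawn.

\begin{takeaway}
    One random input determines a smooth integral geometry.
\end{takeaway}

\section{Stability and Optimal Rates}

\subsection{A Uniform Stability Inequality}

Both theorems follow from the fact that two transforms which nearly agree on the data are close.

\begin{theorem}\label{thm:stability}
    Let $k\geq2$, $A\geq A_0$ and $\gamma=2(n+\alpha)+5$.
    There are $C,c,M_0>0$, depending only on $k,A,\alpha,d$ and the domains, such that the following holds for $M\geq M_0$ and $M^4\leq B\leq\infty$.
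    With probability at least $1-\exp(-c\log^2M)$, all $R,\tR\in\cR_k^\circ(A)$ satisfy
    \begin{equation}\label{eq:stability}
        D(R,\tR)\leq CM^{\gamma}\Big(\max_{i\leq M}|Ru(y_i)-\tR u(y_i)|+M^{-k/d}\Big).
    \end{equation}
    On the same event, all $R,\tR\in\cR_k(A)$ satisfy \eqref{eq:stability} with $C(M^{-1}\log^2M)^{1/d}$ added to the right side.
\end{theorem}

The proof, in \cref{sec:proof-stability}, divides $Y$ into cells of diameter about $\tau$.
Over one cell, the geometry is specified by $O(\tau^{N-d}\log M)$ bits, while the cell receives about $M\tau^N$ sample points.
If two transforms differ over the cell, then each new point in it has a fixed chance of detecting the difference, whatever the earlier values were.
A union bound therefore succeeds once $M\tau^d\gg\log M$.

The inequality leads to a simple estimator.
Suppose that the values \eqref{eq:data} are known up to arbitrary errors of size at most $\sigma\geq0$.

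\begin{definition}[Smoothest Fit]\label{defn:fit}
    Take the least integer $A\geq A_0$ for which some member of $\cR_k^\circ(A)$ reproduces every observed value to within $\sigma$.
    Any such member is called a \emph{smoothest fit} and is denoted $R^\sharp$.
\end{definition}

If $R\in\cR_k^\circ(A)$ for an integer $A$, then $R^\sharp$ lies in that class too.
On the event of \cref{thm:stability},
\begin{equation}\label{eq:rate}
    D(R^\sharp,R)\leq CM^\gamma\big(\sigma+M^{-k/d}\big).
\end{equation}
The learner needs to know neither $A$ nor the codimension of $Z$.
The estimate in \cref{thm:main} is $\widehat R=R^\sharp\Pi_\Lambda$ for a suitable cutoff $\Lambda$.
When $R$ is not thick, we fit over $\cR_k(A)$ instead.

\begin{remark}
    These results concern the amount of data, and we claim no bound on running time.
    Finding $R^\sharp$ is a nonconvex problem, unlike the $\ell^1$ minimization behind \eqref{eq:benchmark}.
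    However, \eqref{eq:stability} does not depend on how a fit was found.
    It applies, for instance, to a singular levelset integral kernel~\cite{rtdhb2025} obtained by gradient descent, provided that this kernel obeys the bounds of \cref{defn:class}.
\end{remark}

\subsection{Lower Bounds}

The next result limits what can be gained from more inputs, and shows that the roughness of the input is essential.
A \emph{linear measurement} is any real linear functional of the operator, such as $Rv(y)$ or $\langle h,Rv\rangle$.

\begin{proposition}\label{prop:lower}
    Let $A\geq2A_0$, and let $R_0\in\cR_k^\circ(A/2)$ have a nonempty incidence relation of dimension $d$.
    \begin{enumerate}[label=(\roman*)]
        \item For every deterministic procedure that makes $M$ adaptively chosen linear measurements, some $R\in\cR_k^\circ(A)$ produces the same measurements as $R_0$ and has $D(R,R_0)\geq cM^{-k/d}$.
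        Here $c>0$ is independent of $M$ and of the procedure.\label{item:width}
        \item If $d>N$ and $v\in C^{k-1}(\cX)$, then some $R\in\cR_k^\circ(A)$ has $Rv=R_0v$ and $D(R,R_0)>0$.
        If $R_0$ and $v$ are smooth, $R$ can be taken smooth.\label{item:smooth}
    \end{enumerate}
\end{proposition}

Part~\ref{item:width} applies to each realization of a randomized procedure.
The best error guarantee that holds simultaneously over $\cR_k^\circ(A)$ therefore lies between $cM^{-k/d}$ and $CM^{\gamma-k/d}$.
We have not optimized $\gamma$, but \eqref{eq:stability} requires a loss that is linear in $\alpha$ when $d>N$.
Indeed, for $k=\lceil\alpha-n/2\rceil$, part~\ref{item:smooth} applies to $v=u_\infty$, so the right side of \eqref{eq:stability} cannot tend to zero on exact data.
This forces $\gamma\geq(\alpha-n/2)/d$.

\begin{takeaway}
    Up to a fixed loss of derivatives, point values of one random experiment are as informative as any adaptive linear measurements.
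\end{takeaway}

\section{Conclusion}

The sample complexity of learning a smooth double fibration transform is $J=1$.
Accuracy is determined by how finely the single output is sampled, and for thick transforms the error decays superalgebraically in the number of values read.
Two questions remain open: the optimal value of $\gamma$, and whether an algorithm with running time polynomial in $M$ attains the same rates.

\appendix

\section{Proof of Theorem~\ref{thm:stability}}\label{sec:proof-stability}

In this section, constants $c,C$ depend only on $k,A,\alpha,d$ and the domains, and $M$ is large in terms of these quantities.
All transforms belong to $\cR_k(A)$, and objects associated with $\tR$ carry a tilde.

\subsection{Volumes and Scales}

\begin{lemma}\label{lem:volume}
    Let $0<t\leq1$.
    \begin{enumerate}[label=(\alph*)]
        \item We have $\mu_y(X)\leq C$ and $\mu_y(B(x,t))\leq Ct^{n'}$.
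        The set $Z$ is covered by $Ct^{-\dim Z}$ balls of radius $t$, and the $t$-neighborhood of $G_y$ has volume at most $Ct$.\label{vol:a}
        \item For Borel $T\subset\cX$, we have $\mu(Y\times T)\leq C\vol(T)$.
        The same bound holds for the measure $a\,dx'dy$ on the graph of $b$ in $B(z_0,1/A)$, including the part outside $Y\times X$.\label{vol:b}
        \item The points within distance $t$ of $\partial(Y\times X)$ have $\mu$-measure at most $Ct$.\label{vol:c}
        \item There is $c_0>0$ such that $\mu(B(z,t))\geq c_0t^{\dim Z}$ whenever $z\in Z$, $t\leq1/A$, and either $R\in\cR_k^\circ(A)$ or $B(z,t)\subset Y\times X$.\label{vol:d}
    \end{enumerate}
\end{lemma}

\begin{proof}
    The charts centered at a maximal $1/(2A)$-separated subset of $Z$ cover $Z$, and there are at most $C$ of them.
    In each, $Z$ and its fibers lie in Lipschitz graphs of codimension $n''\geq1$, and $1/A\leq a\leq A$.
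    Together with \eqref{eq:thick}, this gives \ref{vol:a} and \ref{vol:d}.

    For \ref{vol:b}, fix $x'$.
    By the bounds on $b$, the domain of $y$ splits into at most $C$ pieces on each of which, after a rotation, the map $y\mapsto(b(y,x'),y^{n''+1},\dots,y^N)$ is $C$-bi-Lipschitz.
    Hence $b(\cdot,x')$ pushes Lebesgue measure forward to a measure of density at most $C$, and we integrate in $x'$.
    Finally, the $t$-neighborhood of a Lipschitz boundary has volume at most $Ct$, so \ref{vol:c} follows from \ref{vol:a} and \ref{vol:b}.
\end{proof}

By \ref{vol:a}, $D(R,\tR)\leq C$ always, so \eqref{eq:stability} is trivial if $k\leq\gamma d$.
We therefore assume $k>\gamma d$, which implies $k>\max\{3n,\alpha,10d\}$.
Define a cell size, a probe size and a covering accuracy by
\begin{equation*}
    \tau=\Big(\frac{\log^2M}{M}\Big)^{1/d},\qquad\rho=M^{-2},\qquad\delta=\tau^{k-1}.
\end{equation*}
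For large $M$, these satisfy
\begin{equation}\label{eq:scales}
    M^{-1}=o(\tau^d),\qquad\rho=o(\tau^2),\qquad M\delta\leq\tau^2,\qquad M^{-k}\leq\delta,\qquad2M^2\delta\leq M^{4-k/d}.
\end{equation}
Fix a maximal $\tau$-separated subset of $Y$.
A \emph{cell} is a set $Q=Y\cap B(y_Q,2\tau)$ with $y_Q$ in this subset.
There are at most $CM$ cells, and for each $y\in Y$ one of them contains $Y\cap B(y,\tau)$.
In the coordinates \eqref{eq:chart}, we write $W_\tau=\{(y,x'):|y|\leq2\tau,\ |x'|\leq2\tau\}$.

We will use the following standard fact of Remez type.

\begin{lemma}\label{lem:remez}
    Let $\Psi:W_\tau\to\mathbb{R}^m$, $m\leq n+1$, satisfy $\|\Psi\|_{C^{k-1}}\leq C$ and $S:=\sup|\Psi|\geq M\delta$.
    Then $|\nabla\Psi|\leq CS/\tau$.
    Moreover, for each $\kappa>0$ there is $c_\kappa>0$ such that, for $M$ large in terms of $\kappa$, the set $\{|\Psi|<c_\kappa S\}$ has Lebesgue measure at most $\kappa\tau^{N+n'}$.
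\end{lemma}

\begin{proof}
    By Taylor's theorem, $w\mapsto\Psi(\tau w)/S$ is within $C\delta/S\leq C/M$ in $C^1(W_1)$ of a polynomial $P$ of degree at most $k-2$.
    Thus $P$ belongs to the compact set of such polynomials with $1/2\leq\sup_{W_1}|P|\leq2$, which gives the gradient bound.
    The measure of $W_1\cap\{|P|\leq t\}$ tends to zero as $t\to0$, uniformly on this compact set.
    Otherwise, a convergent subsequence would yield a nonzero polynomial vanishing on a set of positive measure.
    Choose $c_\kappa$ so that this measure is at most $\kappa$ for $t=2c_\kappa$, and take $M\geq C/c_\kappa$.
\end{proof}

\subsection{Exposing the Difference of Two Transforms}

We first show that a difference between two transforms can be seen by small test functions at many locations.
Let $M\delta\leq\epsilon\leq1$.
The constants $C_1,c_1>0$ in the following definitions are fixed by the proof of \cref{lem:local}.

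A point $(y,x)\in Z$ is \emph{$\epsilon$-exposed} if some $\phi\in C^k(\cX)$ supported in $B(x,\rho)$ satisfies
\begin{equation}\label{eq:exposed}
    \|\phi\|_{C^j}\leq C_1\rho^{-j}\quad(0\leq j\leq k),\qquad|(R-\tR)\phi(y)|\geq c_1\epsilon\rho^{n-1}.
\end{equation}
The ordered pair $(R,\tR)$ is \emph{$\epsilon$-separated over the cell $Q$} if, for some $z_0\in Z$, there is a Borel set $E\subset Z\cap B(z_0,\tau)\cap(Q\times X)$ of $\epsilon$-exposed points with $\mu(E)\geq\frac12c_0\tau^{\dim Z}$.

A point $z_0\in Z$ is \emph{$\epsilon$-matched} if $\dim\tZ=\dim Z$ and, in the coordinates chosen for $R$ at $z_0$, the transform $\tR$ has a representation \eqref{eq:chart} inside $B(z_0,2\tau)$ by functions $\tilde a,\tilde b$ with $|(a-\tilde a,b-\tilde b)|\leq\epsilon$ on $W_\tau$.

\begin{lemma}[Local Alternative]\label{lem:local}
    Let $z_0\in Z$ satisfy $\mu(B(z_0,\tau))\geq c_0\tau^{\dim Z}$.
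    Suppose that $\dim Z\geq\dim\tZ$, or that $\tZ\cap B(z_0,2\tau)=\emptyset$.
    Then $z_0$ is $\epsilon$-matched, or $(R,\tR)$ is $\epsilon$-separated over some cell.
\end{lemma}

\begin{proof}
    We work in the coordinates at $z_0$.
    Discard from $Z\cap B(z_0,\tau)$ the points $(y,x)$ with $B(x,\rho)\not\subset X$.
    By \cref{lem:volume}\ref{vol:c}, they have measure $O(\rho)=o(\tau^d)$.
    In each case below we discard at most one further set, supplied by \cref{lem:remez}.
    We fix $\kappa$ so small that the remaining points have measure at least $\frac12c_0\tau^{\dim Z}$.
    It suffices to show that these points are exposed unless $z_0$ is matched.

    \emph{Step 1: the relations are far apart.}
    If $B(x,\rho)\subset X$ misses $\widetilde G_y$, then $(y,x)\in Z$ is exposed.
    Indeed, a nonnegative bump $\phi$ supported in this ball and equal to one on $B(x,\rho/2)$ has $R\phi(y)\geq c\rho^{n'}\geq c\epsilon\rho^{n-1}$ and $\tR\phi(y)=0$.
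    This settles the case $\tZ\cap B(z_0,2\tau)=\emptyset$.

    Otherwise, take a chart \eqref{eq:chart} for $\tR$ centered at a point of $\tZ\cap B(z_0,2\tau)$, and mark its coordinates and functions by a star.
    Regard $f=x_*''-b_*(y_*,x_*')$ as a function of $(y,x)$ on $B(z_0,1/(2A))$.
    There, its zero set in $Y\times X$ is $\tZ$, its $C^k$ norm is at most $C$, and $|v\,\partial_xf|\geq c$ for all unit row vectors $v$.
    Put
    \begin{equation*}
        F(y,x')=f(y,x',b(y,x')),\qquad(y,x')\in W_\tau.
    \end{equation*}
    Suppose that $\sup|F|\geq\tau^2$.
    By \eqref{eq:scales}, \cref{lem:remez} applies, and $|F|\geq c\tau^2$ at all remaining points $(y,x)$.
    Since $\rho=o(\tau^2)$, the function $f(y,\cdot)$ has no zero in $B(x,\rho)$, so these points are exposed.

    \emph{Step 2: a common chart.}
    Now suppose that $\sup|F|<\tau^2$.
    Since $\|F\|_{C^2}\leq C$, Taylor's theorem gives $|\partial_{x'}F(0)|\leq C\tau$.
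    The identity $\partial_{x'}F=\partial_{x'}f+\partial_{x''}f\,\partial_{x'}b$ then shows that, at the origin,
    \begin{equation*}
        c\leq|v\,\partial_xf|\leq C\tau+C|v\,\partial_{x''}f|
    \end{equation*}
    for every unit row vector $v$.
    Hence $\partial_{x''}f(0)$ is onto, which gives $\dim Z\leq\dim\tZ$.
    By hypothesis the dimensions are then equal, and $\partial_{x''}f(0)$ has an inverse of norm at most $C$.

    As $|f(0)|<\tau^2$, the implicit function theorem describes $\{f=0\}$, on a neighborhood of $z_0$ of size independent of $M$, as a graph $x''=\tilde b(y,x')$ with $\|\tilde b\|_{C^k}\leq C$.
    Both $x'$ and $x_*'$ are $C$-bi-Lipschitz coordinates on the fibers of this graph.
    Therefore $d\tilde\mu_y=\tilde a\,dx'$, where $\tilde a=a_*|\det(\partial x_*'/\partial x')|$ satisfies $\|\tilde a\|_{C^{k-1}}\leq C$ and $\tilde a\geq c$.
    Let $\Psi=(a-\tilde a,b-\tilde b)$ and $S=\sup_{W_\tau}|\Psi|$.
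    If $S\leq\epsilon$, then $z_0$ is matched.

    \emph{Step 3: test functions.}
    Suppose finally that $S>\epsilon$, and apply \cref{lem:remez} to $\Psi$.
    At a remaining point $(y,\hat x)$, we have $|\Psi(y,\hat x')|\geq cS$.
    Since $|\nabla\Psi|\leq CS/\tau$ and $\rho=o(\tau)$, some component of $\Psi(y,\cdot)$ has constant sign and modulus at least $c\epsilon$ on $\{|x'-\hat x'|\leq\rho\}$.

    Let $h=\rho/20$.
    Take a standard bump $\chi(x')\geq0$ of height one and radius $c'h$ about $\hat x'$, where $c'\leq1$ is so small that $b(y,\cdot)$ and $\tilde b(y,\cdot)$ each vary by at most $h/4$ on its support.
    If $n'=0$, take $\chi=1$.
    For a fixed smooth $\psi$ supported in $\{|w|<3\}\subset\mathbb{R}^{n''}$, set
    \begin{equation*}
        \phi(x)=\chi(x')\,\psi\Big(\frac{x''-b(y,x')}{h}\Big).
    \end{equation*}
    This function is supported in $B(\hat x,\rho)\subset X$, obeys the derivative bounds in \eqref{eq:exposed}, and satisfies
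    \begin{equation}\label{eq:test}
        (R-\tR)\phi(y)=\int\chi\,\Big[a\,\psi(0)-\tilde a\,\psi\Big(\frac{\tilde b-b}{h}\Big)\Big]dx'.
    \end{equation}

    If $|\tilde b-b|\geq h$ at $(y,\hat x')$, then $|\tilde b-b|\geq h/2$ on $\supp\chi$.
    Choose $\psi$ supported in $\{|w|<1/2\}$ with $\psi(0)=1$.
    Then \eqref{eq:test} equals $\int\chi a\geq c\rho^{n'}$.

    Otherwise, $|\tilde b-b|\leq2h$ on $\supp\chi$.
    Choosing $\psi(w)=1$, respectively $\psi(w)=w_j$, on $\{|w|\leq2\}$ turns \eqref{eq:test} into
    \begin{equation*}
        \int\chi\,(a-\tilde a)\,dx',\qquad\text{respectively}\qquad\frac1h\int\chi\,\tilde a\,(b-\tilde b)_j\,dx'.
    \end{equation*}
    The choice corresponding to the large component of $\Psi$ has modulus at least $c\epsilon\rho^{n'}$.
    In both cases $(y,\hat x)$ is exposed.
\end{proof}

\begin{lemma}[Global Alternative]\label{lem:global}
    Suppose that neither $(R,\tR)$ nor $(\tR,R)$ is $\epsilon$-separated over any cell.
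    Then $D(R,\tR)\leq C(\epsilon/\tau+\tau)$.
    If $R,\tR\in\cR_k^\circ(A)$, then $D(R,\tR)\leq C\epsilon/\tau$.
\end{lemma}

\begin{proof}
    We may assume $\epsilon\leq\tau$, since $D\leq C$.
    Take a nonnegative partition of unity $\{\theta_l\}$ on $\cY\times\cX$ with $\Lip(\theta_l)\leq C/\tau$, whose supports have diameter less than $\tau$, and such that each ball of radius $\tau$ meets at most $C$ supports.
    Then
    \begin{equation*}
        D(R,\tR)\leq\sum_lI_l,\qquad I_l=\int_Y\|\theta_l(y,\cdot)(\mu_y-\tilde\mu_y)\|_*\,dy.
    \end{equation*}
    Only supports meeting $Z\cup\tZ$ contribute.
    Unless both transforms lie in $\cR_k^\circ(A)$, we first remove the indices whose supports come within $4\tau$ of $\partial(Y\times X)$.
    By \cref{lem:volume}\ref{vol:c}, they contribute at most $C\tau$ in total.

    For each remaining index, choose $z_l\in\supp\theta_l\cap(Z\cup\tZ)$.
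    By symmetry, we treat those with $z_l\in Z$.
    By \cref{lem:volume}\ref{vol:d}, the measure hypothesis of \cref{lem:local} holds for $R$ at $z_l$, and for $\tR$ at all points of $\tZ\cap B(z_l,2\tau)$.
    If such a point existed with $\dim\tZ>\dim Z$, then \cref{lem:local} with the roles exchanged would make it matched, contradicting the inequality of dimensions.
    So \cref{lem:local} applies at $z_l$, and $z_l$ is matched.

    Let $\|\phi\|_{\BL}\leq1$ and $\phi_l=\theta_l(y,\cdot)\phi$.
    This function vanishes unless $|y|<\tau$ in the chart at $z_l$, and in that case
    \begin{equation*}
        (R-\tR)\phi_l(y)=\int_{|x'|<\tau}\big[(1_X\phi_l)(x',b)\,a-(1_X\phi_l)(x',\tilde b)\,\tilde a\big]\,dx'.
    \end{equation*}
    Where both points $(x',b)$ and $(x',\tilde b)$ lie in $X$, the integrand has modulus at most $C\epsilon/\tau$.
    Where exactly one does, that point lies in $T=\{x:\dist(x,\partial X)\leq2\epsilon\}$.
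    Hence
    \begin{equation*}
        I_l\leq C\frac{\epsilon}{\tau}\,\tau^{\dim Z}+\int_{Y\times T}\theta_l\,d(\mu+\tilde\mu).
    \end{equation*}
    There are at most $C\tau^{-\dim Z}$ such indices, and the last terms sum to at most $C\epsilon$ by \cref{lem:volume}\ref{vol:c}.
\end{proof}

\subsection{Covering the Class over One Cell}

The next lemma localizes the classical entropy bound of Kolmogorov and Tikhomirov~\cite{kolmogorov1959}.
The function $w_\cG$ accounts for fibers that graze $\partial X$.

\begin{lemma}\label{lem:cover}
    For each cell $Q$, the class $\cR_k(A)$ has a partition into at most $\exp(C\tau^{N-d}\log M)$ parts with the following property.
    For each part $\cG$, there is a Borel function $w_\cG\geq0$ with $\int_Qw_\cG\,dy\leq C\delta$ such that
    \begin{equation*}
        \|\mu_y-\tilde\mu_y\|_*\leq w_\cG(y)\qquad\text{for all }R,\tR\in\cG,\ y\in Q.
    \end{equation*}
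\end{lemma}

\begin{proof}
    Embed $\cX$ smoothly in a Euclidean space.
    Fix a finite smooth partition of unity $\{\chi_l\}$ on $\cX$, independent of $M$, whose supports have diameter at most $1/(4A)$.
    If $Q\times\supp\chi_l$ meets $Z$, take the chart at a point $(y_0,x_0)$ of the intersection, and put
    \begin{equation*}
        \Phi_l(y,x')=\exp_{x_0}(x',b(y,x')),\qquad\omega_l(y,x')=\chi_l(x',b(y,x'))\,a(y,x').
    \end{equation*}
    Here $\chi_l$ is read in coordinates and extended by zero outside the chart.
    If the intersection is empty, take $\omega_l=0$ and $\Phi_l$ constant.
    For $y\in Q$, we then have
    \begin{equation}\label{eq:patches}
        R\phi(y)=\sum_l\int_{|x'|<1/A}(1_X\phi)(\Phi_l(y,x'))\,\omega_l(y,x')\,dx'.
    \end{equation}

    In fixed normal coordinates at $y_Q$, the functions $\Phi_l,\omega_l$ have $C^{k-1}$ norm at most $C$ on the convex set $\{|y|<2\tau,\ |x'|<1/A\}$.
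    This set has a $\tau$-net with at most $C\tau^{-n'}\leq C\tau^{N-d}$ points.
    Record $n'$, and record all derivatives of $\Phi_l,\omega_l$ of order at most $k-2$ at the net points, rounded to multiples of $\delta$.
    Each entry has at most $C/\delta\leq CM^k$ possible values.
    Grouping transforms by their records thus gives the stated number of parts.

    Fix a member $R^0$ of a part $\cG$.
    By Taylor's theorem, the functions $\Phi_l,\omega_l$ of any $R\in\cG$ are uniformly within $C\delta$ of $\Phi_l^0,\omega_l^0$.
    In particular, $1_X(\Phi_l)=1_X(\Phi_l^0)$ unless $\Phi_l^0$ is within $C\delta$ of $\partial X$.
    By \eqref{eq:patches},
    \begin{equation*}
        \|\mu_y-\mu_y^0\|_*\leq C\delta+\sum_l\int\omega_l^0(y,x')\,1\{\dist(\Phi_l^0(y,x'),\partial X)\leq C\delta\}\,dx'.
    \end{equation*}
    Let $w_\cG$ be twice the right side.
    Its integral is at most $C\delta$ by \cref{lem:volume}\ref{vol:b}.
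\end{proof}

\subsection{Detection by One Input}

The values $(R-\tR)u(y_i)$ are dependent, because they share the input $u$.
We bound from below the variance of each value given the earlier ones, following the idea of local nondeterminism~\cite{berman1973,pitt1978}.
To handle finite bandwidth, we introduce standard normal variables $\zeta_1,\dots,\zeta_M$, independent of each other and of the data.
They are used only in the analysis.

\begin{lemma}\label{lem:detect}
    Fix a pair $(R,\tR)$ that is $\epsilon$-separated over $Q$, and a Borel set $Q_0\subset Q$ with $\vol(Q\setminus Q_0)\leq C/M$.
    Put $g_i=(R-\tR)u(y_i)+\delta\zeta_i$.
    With probability at least $1-\exp(-cM\tau^N)$, some $i\leq M$ satisfies
    \begin{equation}\label{eq:success}
        y_i\in Q_0\qquad\text{and}\qquad|g_i|>2\epsilon\rho^{n+\alpha}.
    \end{equation}
\end{lemma}

\begin{proof}
    It suffices to show that \eqref{eq:success} has conditional probability at least $c\tau^N$ given $(y_j,g_j)_{j<i}$.

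    \emph{Step 1: an exposed point away from the earlier fibers.}
    Let $E$ be the set in the definition of separation, and let $T_i$ be the $\rho$-neighborhood of $\bigcup_{j<i}(G_{y_j}\cup\widetilde G_{y_j})$.
    By \cref{lem:volume} and \eqref{eq:scales}, $\mu(Y\times T_i)\leq CM\rho=o(\tau^d)$.
    Thus $E_i=E\setminus(Y\times T_i)$ has measure at least $c\tau^{N+n'}$.
    Each slice of $E_i$ lies in a ball of radius $\tau$, and so has $\mu_y$-measure at most $C\tau^{n'}$.
    The set of $y\in Q$ whose slice has positive measure therefore has volume at least $c\tau^N$.
    Its intersection $Q_i$ with $Q_0$ also has volume at least $c\tau^N$, since $1/M=o(\tau^N)$.
    As $y_i$ is independent of the past, it falls in $Q_i$ with conditional probability at least $c\tau^N$.

    \emph{Step 2: the conditional variance.}
    Fix $y_1,\dots,y_i$ with $y_i\in Q_i$, and write $m_j=\mu_{y_j}-\tilde\mu_{y_j}$.
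    Choose $x$ with $(y_i,x)\in E_i$, and let $\phi$ be as in \eqref{eq:exposed}.
    Since $x\notin T_i$, we have $m_j(\phi)=0$ for all $j<i$.
    The bounds \eqref{eq:exposed} and interpolation give $\|\phi\|_{H^t}\leq C\rho^{n/2-t}$ for $0\leq t\leq k$.
    Using $H^n\subset L^\infty$, $B\geq M^4$ and $k\geq3n$, we obtain
    \begin{equation}\label{eq:tail}
        \|\phi-\Pi_B\phi\|_\infty\leq CB^{n-k}\rho^{n/2-k}\leq CM^{3n-2k}\leq C\delta.
    \end{equation}

    Given the points, $(g_1,\dots,g_i)$ is a centered Gaussian vector.
    So the conditional law of $g_i$ given $g_1,\dots,g_{i-1}$ is Gaussian with variance $V=\Var(g_i-\sum_{j<i}\beta_jg_j)$, for some coefficient vector $\beta$.
    With $m=m_i-\sum_{j<i}\beta_jm_j$, this is
    \begin{equation*}
        V=\sum_{\lambda_l\leq B^2}(1+\lambda_l)^{-\alpha}m(e_l)^2+\delta^2(1+|\beta|^2).
    \end{equation*}
    By Cauchy--Schwarz, the first term gives $|m(\Pi_B\phi)|\leq\sqrt V\|\phi\|_{H^\alpha}$.
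    The second term bounds the total variation of $m$:
    \begin{equation*}
        |m|(\cX)\leq C\Big(1+\sum_{j<i}|\beta_j|\Big)\leq C\sqrt{MV}/\delta.
    \end{equation*}
    Combining these two bounds with \eqref{eq:exposed} and \eqref{eq:tail} yields
    \begin{equation*}
        c_1\epsilon\rho^{n-1}\leq|m_i(\phi)|=|m(\phi)|\leq C\sqrt V\big(\rho^{-\alpha}+\sqrt M\big)\leq C\sqrt V\rho^{-\alpha}.
    \end{equation*}
    Hence $\sqrt V\geq4\epsilon\rho^{n+\alpha}$ for large $M$.
    A Gaussian of variance $V$ and any mean lies in $[-\sqrt V/2,\sqrt V/2]$ with probability at most $(2\pi)^{-1/2}<1/2$.
    Together with Step~1, this proves the claim.
\end{proof}

\subsection{The Union Bound}

\begin{proof}[Proof of \cref{thm:stability}]
    Call $\epsilon$ a \emph{level} if it is a power of two in $[M^{\gamma-1-k/d},1]$.
    There are $O(\log M)$ levels.
    Since $\rho^{n+\alpha}=M^{5-\gamma}$, \eqref{eq:scales} shows that every level satisfies
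    \begin{equation}\label{eq:level}
        \epsilon\rho^{n+\alpha}\geq M^{4-k/d}\geq2M^2\delta,
    \end{equation}
    and in particular $\epsilon\geq M\delta$.

    Consider a level $\epsilon$, a cell $Q$, and two parts $\cG,\widetilde\cG$ of the partition in \cref{lem:cover}, possibly equal.
    If $\cG\times\widetilde\cG$ contains a pair that is $\epsilon$-separated over $Q$, fix one such pair as a representative, and put
    \begin{equation*}
        Q_0=\{y\in Q:w_\cG(y)+w_{\widetilde\cG}(y)\leq M\delta\}.
    \end{equation*}
    Markov's inequality gives $\vol(Q\setminus Q_0)\leq C/M$.
    These choices are deterministic.
    As $M\tau^N=\tau^{N-d}\log^2M$ and $\tau^{N-d}\geq1$, the conclusion of \cref{lem:detect} holds for all representatives outside an event of probability
    \begin{equation*}
        CM\log M\cdot\exp\big(C\tau^{N-d}\log M-c\tau^{N-d}\log^2M\big)\leq\exp(-c'\log^2M).
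    \end{equation*}

    We also require $\max_i|\zeta_i|\leq M$ and $\|u\|_{\BL}\leq M$.
    These fail with probability at most $C\exp(-cM^2)$, uniformly in $B$.
    Indeed, $\mathbb{E}\exp(c\|u_\infty\|_{C^1}^2)<\infty$ for some $c>0$ by Fernique's theorem~\cite{bogachev1998}.
    Jensen's inequality transfers this bound to $u_B$, which is a conditional expectation of $u_\infty$.

    Work on the intersection of these events.
    Let $R,\tR\in\cR_k(A)$ be arbitrary, and put $\sigma=\max_i|(R-\tR)u(y_i)|$.
    Suppose that $(R,\tR)$ is $\epsilon$-separated over a cell $Q$ for some level $\epsilon$.
    Then its pair of parts has a representative, which satisfies \eqref{eq:success} for some $i$.
    By the definition of $Q_0$ and \eqref{eq:level},
    \begin{equation}\label{eq:detected}
        \sigma\geq|g_i|-\delta|\zeta_i|-M\delta\|u\|_{\BL}>2\epsilon\rho^{n+\alpha}-2M^2\delta\geq\epsilon M^{5-\gamma}.
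    \end{equation}
    The same holds if $(\tR,R)$ is separated.

    Now let $\epsilon$ be the least power of two that is at least $M^{\gamma-1}(\sigma+M^{-k/d})$.
    If $\epsilon>1$, then \eqref{eq:stability} follows from $D\leq C$.
    Otherwise $\epsilon$ is a level for which \eqref{eq:detected} is false, so neither ordering of the pair is $\epsilon$-separated over any cell.
    \Cref{lem:global} and $1/\tau\leq M$ give both assertions of the theorem.
    These assertions do not involve $\zeta$.
    By Fubini's theorem, we may fix $\zeta$ to obtain a measurable event in $(u,y_1,\dots,y_M)$ with the required probability.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first control the high frequencies of the true operator.

\begin{lemma}\label{lem:smoothing}
    Let $R$ be a smooth double fibration transform, $s>0$ and $\Lambda\geq1$.
    Then
    \begin{equation*}
        \|R(I-\Pi_\Lambda)v\|_{L^2(Y)}\leq C\Lambda^{-s}\|v\|_{H^s(\cX)}.
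    \end{equation*}
    If $n''<n$ and the Bolker condition holds, then also $\|R(I-\Pi_\Lambda)v\|_{L^2(Y)}\leq C\Lambda^{-1/4}\|v\|_{L^2(\cX)}$.
\end{lemma}

\begin{proof}
    By \cref{lem:volume}\ref{vol:a},\ref{vol:b} and Cauchy--Schwarz, $R$ is bounded on $L^2$.
    This gives the first claim.

    For the second, we use two published results.
    The first is a case of \cite[Theorem~4.3.2]{hormander1971}.
    Suppose that a homogeneous canonical relation in $(T^*\cY\setminus0)\times(T^*\cX\setminus0)$ projects submersively to $\cY$ and $\cX$, and immersively to $T^*\cY$.
    Then the associated Fourier integral operators of order at most $(n-N)/4$ are bounded on $L^2$.
    The second is that multiplication by the indicator of a Lipschitz domain is bounded on $H^t$ for $|t|<1/2$~\cite{triebel2002}.

    Being an immersion is an open condition, so it persists on the extension of $Z$ to a neighborhood of $Y\times X$.
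    Multiply the extended measure by a smooth cutoff that is supported in this neighborhood and equals one on $Y\times X$.
    This gives an operator $\overline R$ with $Rv=\overline R(1_Xv)|_Y$.
    It is a Fourier integral operator of order $n''/2-(N+n)/4$ associated with the conormal bundle~\cite[Theorem~2.2]{mazzucchelli2023}.
    Thus $\overline R(I-\Delta)^{n'/4}$ has order $(n-N)/4$, and $\overline R$ maps $H^{-n'/2}$ to $L^2$.
    Since $n'\geq1$, it follows that $R$ maps $H^{-1/4}(\cX)$ to $L^2(Y)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
    Let $\mathcal H=L^2(\cX)$ and $s=1/4$ for the first assertion, with functions on $X$ extended by zero.
    For the last assertion let $\mathcal H=H^s(\cX)$.
    Take $d=N+n-1$.

    Suppose that $R,R^\sharp\in\cR_k(A)$ and $D(R^\sharp,R)\leq C\varrho$ for some $0<\varrho\leq1$.
    Since $\|\mu_y^\sharp-\mu_y\|_*\leq C$ and $H^{n+1}\subset C^1$,
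    \begin{equation*}
        \|(R^\sharp-R)\Pi_\Lambda v\|_{L^2}^2\leq\|\Pi_\Lambda v\|_{\BL}^2\int_Y\|\mu_y^\sharp-\mu_y\|_*^2\,dy\leq C\Lambda^{2n+2}\varrho\,\|v\|_{L^2}^2.
    \end{equation*}
    Put $\Lambda=\varrho^{-1/(2(n+1+s))}$ and $\widehat R=R^\sharp\Pi_\Lambda$.
    By \cref{lem:smoothing},
    \begin{equation}\label{eq:upgrade}
        \|\widehat R-R\|_{\mathcal H\to L^2}\leq C\big(\Lambda^{n+1}\varrho^{1/2}+\Lambda^{-s}\big)\leq C\varrho^{\vartheta},\qquad\vartheta=\frac{s}{2(n+1+s)}.
    \end{equation}

    If $R$ is thick, choose an integer $k\geq d(\gamma+r/\vartheta)$, and let $R^\sharp$ be a smoothest fit with $\sigma=0$.
    There is an integer $A$, independent of $M$, with $R,R^\sharp\in\cR_k^\circ(A)$.
    By \eqref{eq:rate}, we may take $\varrho=M^{-r/\vartheta}$, so the error \eqref{eq:upgrade} is at most $CM^{-r}$.
    Choosing $C_r>\max\{C,M_0^r\}$ proves~\ref{item:super}.

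    In general, choose $k\geq\gamma d+1$ and fit over the classes $\cR_k(A)$.
    The last part of \cref{thm:stability} allows $\varrho=M^{-1/(2d)}$.
    Then $M=\lceil C\epsilon^{-2d/\vartheta}\rceil$ suffices, which proves~\ref{item:poly}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
    Take $d=N+n-1$, an integer $k>\gamma d$, $B=\infty$, and an infinite sequence of sample points.
    The failure probabilities in \cref{thm:stability} are summable in $M$.
    By the Borel--Cantelli lemma, the following holds almost surely: for every integer $A\geq A_0$, the conclusion of \cref{thm:stability} is valid for all large $M$.
    By Fubini's theorem, almost every $u$ has this property for almost every sequence $(y_i)$.
    Fix such a $u$.

    Let $R,\tR$ be smooth transforms with $Ru=\tR u$ almost everywhere.
    They lie in a common class $\cR_k(A)$ with $A$ an integer.
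    Almost every sequence $(y_i)$ has the property above and also avoids the null set where $Ru\neq\tR u$.
    For any one such sequence,
    \begin{equation*}
        D(R,\tR)\leq CM^{\gamma-k/d}+C(M^{-1}\log^2M)^{1/d}
    \end{equation*}
    for all large $M$.
    Hence $\mu_y=\tilde\mu_y$ for almost every $y$, and $R=\tR$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

The first part is the usual bump function argument of information-based complexity~\cite{novak1988}.

\begin{proof}
    Let $Z,\mu$ belong to $R_0$.
    There is $c_2>0$ such that, whenever $\|\Theta\|_{C^{k-1}(\cY\times\cX)}\leq c_2$, replacing $\mu$ by $(1+\Theta)\mu$ gives a member of $\cR_k^\circ(A)$.
    By \eqref{eq:thick} and \cref{lem:volume}\ref{vol:c}, $Z$ contains an interior point of $Y\times X$.
    In the chart at this point, choose a small open cube $K\subset\mathbb{R}^d$ in the variables $(y,x')$, and a smooth cutoff $\chi(x'')$ equal to one on $b(K)$.
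    We arrange that $\overline K\times\supp\chi$ lies in the chart and in the interior of $Y\times X$.

    For \ref{item:width}, place $2M$ disjoint balls of radius $h\asymp M^{-1/d}$ in $K$, with centers $w_l$.
    Fix a nonzero smooth $\psi$ supported in the open unit ball.
    For $\theta\in[-1,1]^{2M}$, put
    \begin{equation*}
        \psi_\theta(y,x)=\chi(x'')\sum_{l=1}^{2M}\theta_l\,\psi\Big(\frac{(y,x')-w_l}{h}\Big).
    \end{equation*}
    Then $\|\psi_\theta\|_{C^j}\leq Ch^{-j}$ for $j\leq k-1$.
    For a small constant $c_3$, the measure $(1+c_3h^{k-1}\psi_\theta)\mu$ defines a transform $R_\theta\in\cR_k^\circ(A)$.

    Run the procedure on $R_0$, and let $L_1,\dots,L_M$ be the functionals it selects.
    The equations $L_i(R_\theta-R_0)=0$ are linear in $\theta$ and cut out a nonempty polytope in $[-1,1]^{2M}$.
    Let $\theta$ be an extreme point of it.
    At least $M$ coordinates of $\theta$ equal $\pm1$.
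    Otherwise, the $M$ equations would have a nonzero solution supported on the other coordinates, and $\theta$ could be moved in both directions along it.
    By induction on $i$, the procedure selects the same functionals and receives the same values for $R_\theta$ as for $R_0$.
    Testing the fiber over $y$ against $ch\,\psi_\theta(y,\cdot)$, which has $\BL$ norm at most one, gives
    \begin{equation*}
        D(R_\theta,R_0)\geq ch^k\int\psi_\theta^2\,d\mu\geq ch^kMh^d\geq cM^{-k/d}.
    \end{equation*}

    For \ref{item:smooth}, put $U(y,x')=a(y,x')\,v(x',b(y,x'))$, a $C^{k-1}$ function on $K$.
    If $U$ vanishes on $K$, take $\Theta=t\chi(x'')\omega(y,x')$ with $0\neq\omega\in C_c^\infty(K)$ and small $t>0$.
    This changes $\mu$ but not $R_0v$.
    Otherwise, choose a nonzero $\omega\in C_c^\infty(K\cap\{U\neq0\})$.
    Since $n'\geq1$, we may set
    \begin{equation*}
        \Theta=t\,\chi(x'')\,\frac{\partial_{x_1'}\omega(y,x')}{U(y,x')}.
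    \end{equation*}
    For small $t>0$, this defines a member of $\cR_k^\circ(A)$ at positive distance from $R_0$.
    Its response to $v$ differs from $R_0v$ by $t\int\partial_{x_1'}\omega\,dx'=0$.
    In both cases, $\Theta$ is smooth when $R_0$ and $v$ are.
\end{proof}

\end{document}
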